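# Curve Selection without Fractional Powers and Higher-Order Optimality Conditions for Smoothly Presented Concave Set-Valued Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study finite systems of $C^{m+1}$ inequalities that depend on a real parameter $t$ and are convex in finitely many unknowns. If such a system is solved up to $o(t^m)$ along a convergent sequence with $t\to0^+$, then it is solved up to $O(t^{m+1})$ by a polynomial in $t$. No constraint qualification is needed. We apply this theorem to set-valued maps whose graphs are proper projections of finite systems of smooth convex inequalities with Slater points. For these maps, the higher-order contingent and adjacent derivatives coincide in all directions and obey an exact chain rule. They give primal and Fritz John type conditions that are both necessary and sufficient for strict maximality of order $m$, with no qualification of the constraint of the problem. For $C^\infty$ data, the best order, when finite, is an integer. We also extend Gol'shtein's differentiability theorem to higher orders for smooth concave programs with bounded feasible sets and a Slater point.

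**Keywords:** Set-valued optimization, $m^{th}$-order adjacent derivative, curve selection, strict maximal solution, Fritz John condition.

## 1 Introduction

Optimality conditions for set-valued problems are commonly written in terms of tangent sets to graphs. In Ref. 2, Corley obtained first-order Fritz John conditions in this way. In Ref. 3, Jahn et al. obtained second-order conditions. In Ref. 1, Li, Teo and Yang treated concave maps at an arbitrary order $m$, using the derivatives of Aubin and Frankowska (Ref. 4). For later higher-order conditions, see Refs. 5-6.

The necessary and the sufficient conditions of Ref. 1 do not meet. The sufficient ones use directions that point to other points of a convex graph. In such directions the $m^{th}$-order adjacent set contains the tangent cone, so it records no curvature. Strict optimality of order $m$ can be characterized by derivatives of another kind (see Refs. 7-8), which take a limit over all ways of approaching a direction. In Ref. 9, Pham characterized stable local minima of smooth functions by Łojasiewicz inequalities. The derivatives of Ref. 4 test only polynomial arcs, and it has been known since Peano and Scheeffer that tests along a restricted family of curves can be misleading (see Ref. 10). The curves that decide optimality may involve fractional powers. The same difficulty arises when a map is defined through auxiliary variables, since these need not follow a polynomial arc even when the visible variables do.

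Several results suggest that convexity helps. For one smooth convex function, Schulz and McNeal showed that the order of contact is detected by lines (Refs. 11-12). In Ref. 13, Wang and Pang obtained error bounds with exponents $2^{-d}$ for convex quadratic systems. In Ref. 14, Borwein et al. estimated the exponent for convex polynomial systems. In Ref. 15, Gol'shtein proved that the value of a parametric convex program with bounded feasible sets and a Slater point is directionally differentiable. The usual second-order expansions require in addition a second-order sufficient or growth condition (see Ref. 16). In Refs. 17-18, Kiselman proved that a plane shadow of a smooth convex body in $\mathbb R^3$ has a twice differentiable boundary, but also that fractional powers occur in shadows and sums of analytic convex sets.

Our main result is that, in spite of these examples, *a finite smooth convex system never needs fractional powers in order to be solved to a given integer order* (Theorem 3.1). An analytic system that is solvable along a convergent sequence even has an exact analytic solution (Theorem 3.2). To our knowledge, both statements are new. The proof combines a reduction in the spirit of Borwein and Wolkowicz (Ref. 19) with substitutions modelled on Néron's smoothening process (Ref. 20). It has the following consequences.

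- For sets with a smooth presentation (Definition 2.2), every higher-order tangent vector lifts to the auxiliary variables. These variables need not be unique or depend calmly on the visible ones (Theorem 4.1).
- For smooth concave programs with bounded feasible sets and a Slater point, the successive one-sided Taylor coefficients of the value exist until one of them is $+\infty$ (Theorem 4.3).
- For concave maps with smooth convex presentations, the derivatives used in Ref. 1 characterize strict maximality of every order, in primal and in multiplier form (Theorems 5.1 and 6.1).

Unlike Ref. 1, we work in finite dimensions and assume smoothness. Examples 5.1 and 5.2 show that the characterization fails without concavity, and also under concavity alone.

Section 2 states the two problems and defines presentations. Section 3 proves the selection theorems. Section 4 applies them to higher-order tangent sets and derivatives. Sections 5 and 6 give the optimality conditions for a fixed constraint set and for a set-valued constraint, respectively.

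## 2 Set-Valued Optimization Problems and Preliminaries

All spaces are finite-dimensional and Euclidean. Let $S\subset Y$ and $D\subset Z$ be closed, pointed, convex cones with nonempty interiors, and let $S^+$ and $D^+$ be their nonnegative dual cones. Let $F:X\to2^Y$, $G:X\to 2^Z$, $A\subset\mathrm{Dom}(F)$ and $E\subset \mathrm{Dom}(F)\cap\mathrm{Dom}(G)$. The map $F_A-S$ has the value $F(x)-S$ for $x\in A$ and is empty elsewhere. For convex $A$, the map $F$ is $S$-concave on $A$ exactly when $\mathrm{Graph}(F_A-S)$ is convex.

As in Ref. 1, we consider the problems

$$\max_{x\in A}F(x) \tag{1}$$

and

$$\max_{x\in E}F(x)\quad\text{s.t.}\quad G(x)\cap D\neq\emptyset. \tag{2}$$

**Definition 2.1.** A feasible point $x_0$ is a *maximal solution at* $y_0\in F(x_0)$ if there is no feasible $x$ such that $F(x)-y_0$ meets $S\setminus\{0\}$. It is a *weak maximal solution at* $y_0$ if the same holds with $\mathrm{int}\,S$ in place of $S\setminus\{0\}$.

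**Definition 2.2.** Let $\emptyset\ne\Omega\subset\mathbb R^N$. Let $\varphi_1,\dots,\varphi_q$ be $C^r$ functions of $(\xi,w)$ on an open convex set $U\subset\mathbb R^N\times\mathbb R^p$, $p\ge 0$, each convex in $w$. Put

$$K=\{(\xi,w)\in U\mid \varphi_i(\xi,w)\le0,\ i=1,\dots,q\}.$$

These functions form a *$C^r$ presentation* of $\Omega$ if the following conditions hold.

(P1) $\Omega$ is the projection of $K$, and $K\cap(C\times\mathbb R^p)$ is compact for each compact $C\subset\mathbb R^N$.

(P2) At each point of $K$ there is a vector $d$ such that $\langle\nabla\varphi_i,d\rangle\le0$ for all active $\varphi_i$, with strict inequality for those that are not affine.

The presentation is *convex* if every $\varphi_i$ is convex in $(\xi,w)$.

**Remark 2.1.** For jointly convex functions, (P2) is equivalent to the existence of a *Slater point*, that is, a point of $K$ at which all nonaffine $\varphi_i$ are negative. If the functions are also analytic, this can always be arranged. Indeed, those that vanish on $K$ vanish on $U\cap\mathrm{aff}\,K$, and they can be replaced by affine inequalities describing $\mathrm{aff}\,K$.

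**Example 2.1.** Let $S$ be polyhedral and

$$F(x)=\{f(x,w)\mid c_i(x,w)\ge0,\ i=1,\dots,q\},$$

where $f$ is $S$-concave, the $c_i$ are concave, and all are $C^r$ on $X\times\mathbb R^p$. Suppose that the constraints have a Slater point and keep $w$ bounded when $x$ is bounded. Then $\mathrm{Graph}(F-S)$ has a convex $C^r$ presentation. It consists of the functions $-c_i$ and $\lambda(y-f(x,w))$, where $\lambda$ runs through finitely many generators of $S^+$. The set $F(x)-S$ may depend nonsmoothly on $x$. For instance, $f=w$ and $c_1=x-w^2$ give $(-\infty,\sqrt x\,]$.

We write $\alpha(t)\le O(t^k)$ if $\alpha(t)\le Ct^k$ for some $C$ and all small $t>0$. We write $\alpha_j\le o(t_j^k)$ if $\limsup_j\alpha_j/t_j^k\le0$. The letter $m$ denotes a positive integer.

For analytic data only, we use two classical facts (Refs. 21-22).

*Curve selection lemma.* If $a$ lies in the closure of a semianalytic set $M$, there is an analytic curve $\pi$ with $\pi(0)=a$ and $\pi(\sigma)\in M$ for small $\sigma>0$.

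*Łojasiewicz inequality.* Let $\alpha,\beta\ge0$ be continuous subanalytic functions on a compact subanalytic set. If $\beta$ vanishes wherever $\alpha$ does, then $\alpha\ge c\beta^\gamma$ for some $c>0$ and $\gamma\ge1$.

## 3 Curve Selection for Convex Systems

In this section, we prove the results on which the rest of the paper depends. No Slater condition is assumed here.

**Definition 3.1.** A *convex $C^r$ system at* $w_0\in\mathbb R^p$ is a finite family of real functions $g_i(t,w)$, of class $C^r$ near $(0,w_0)$, such that each $g_i(t,\cdot)$ is convex on a fixed ball around $w_0$ for all small $t>0$.

The first lemma is a known property of convex polynomials (see Ref. 23). We include its short proof.

**Lemma 3.1.** A convex polynomial $Q$ on $\mathbb R^p$ that is bounded below attains its infimum. If it is not constant, there is $\ell\ne0$ such that $\ell$ and $-\ell$ are both values of $\nabla Q$.

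**Proof.** Let $L$ be the subspace of directions along which $Q$ is invariant. Suppose that a sublevel set of $Q$ in $L^\perp$ is unbounded. It then contains a half-line with a direction $d\in L^\perp\setminus\{0\}$. By Theorem 8.6 of Ref. 24, the function $s\mapsto Q(u+sd)$ is nonincreasing for every $u$. It is a polynomial bounded on $s\ge0$, so it is constant. Thus $d\in L$, which is impossible.

Hence $Q$ is coercive on $L^\perp$ and attains its infimum. By convexity, it grows at least linearly on $L^\perp$. If $Q$ is not constant, then $L^\perp\ne\{0\}$, and both functions $Q\mp\langle\ell,\cdot\rangle$ have minimizers for small nonzero $\ell\in L^\perp$. $\square$

Let $(g_i)$ be a convex $C^{m+1}$ system at $0$. By Taylor's formula, there are polynomials $P_{ik}$ such that, for each fixed $u\in\mathbb R^p$,

$$g_i(t,tu)=\sum_{k=0}^mt^kP_{ik}(u)+O(t^{m+1}),\qquad t\nabla_wg_i(t,tu)=\sum_{k=0}^mt^k\nabla P_{ik}(u)+O(t^{m+1}). \tag{3}$$

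Let $I$ be the set of indices $i$ for which $P_{i0},\dots,P_{im}$ are not all zero. For $i\in I$, let $Q_i=P_{ik_i}$ be the first nonzero one. It is convex, because it is the pointwise limit of $t^{-k_i}g_i(t,tu)$ as $t\to0^+$.

**Lemma 3.2.** Suppose that $t_j\to0^+$, $w_j\to0$ and $g_i(t_j,w_j)\le o(t_j^m)$ for all $i$. Then at least one of the following statements holds.

(A) There is $u$ with $Q_i(u)<0$ for all $i\in I$.

(B) There is $\ell\neq0$ such that $\langle\ell,w_j\rangle/t_j$ is bounded.

**Proof.** Fix $u$ and $i\in I$. For large $j$, convexity gives

$$g_i(t_j,w_j)\ge g_i(t_j,t_ju)+\langle t_j\nabla_wg_i(t_j,t_ju),\,w_j/t_j-u\rangle .$$

Divide by $t_j^{k_i}$ and use (3). The error terms are $O(t_j)(1+\|w_j\|/t_j)$, which tends to zero. Since $k_i\le m$, we obtain

$$\limsup_{j\to\infty}\big[Q_i(u)+\langle\nabla Q_i(u),\,w_j/t_j-u\rangle\big]\le0. \tag{4}$$

In particular, $\langle\ell,w_j\rangle/t_j$ is bounded above whenever $\ell$ is a nonnegative combination of values of the maps $\nabla Q_i$.

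Assume that (A) fails. By the convex theorem of the alternative (Theorem 21.1 of Ref. 24), there are a nonempty set $J\subset I$ and numbers $\lambda_i>0$ such that $Q=\sum_{i\in J}\lambda_iQ_i\ge0$ on $\mathbb R^p$. By Lemma 3.1, $Q$ has a minimizer $\bar u$, and so

$$\sum_{i\in J}\lambda_i\nabla Q_i(\bar u)=0 .$$

If $\ell=\nabla Q_i(\bar u)\ne0$ for some $i\in J$, then $\ell$ and $-\ell$ are both nonnegative combinations of gradients. Hence (B) holds.

Otherwise, $\bar u$ minimizes every $Q_i$ with $i\in J$, and (4) gives $Q_i(\bar u)\le0$. Since $Q(\bar u)\ge0$, all these values are zero. Each such $Q_i$ is therefore a nonzero polynomial with minimum value zero, so it is not constant. Lemma 3.1 supplies two opposite nonzero gradients, and (B) holds again. $\square$

**Theorem 3.1.** Let $(g_i)$ be a convex $C^{m+1}$ system at $w_0$. Suppose that there are $t_j\to0^+$ and $w_j\to w_0$ with

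$$g_i(t_j,w_j)\le o(t_j^m)\quad\text{for all } i. \tag{5}$$

Then there is a polynomial $w(t)$ of degree at most $m$ such that $w(0)=w_0$ and

$$g_i(t,w(t))\le O(t^{m+1})\quad\text{for all } i. \tag{6}$$

**Proof.** We may take $w_0=0$. A polynomial of any degree suffices, because deleting its terms of degree above $m$ preserves (6). We use induction on the number $p$ of unknowns.

If (A) holds, take $w(t)=tu$. By (3), $g_i(t,tu)$ is negative for small $t>0$ when $i\in I$, and it is $O(t^{m+1})$ when $i\notin I$. This includes the case $p=0$, where (B) is impossible.

If (B) holds, normalize $\|\ell\|=1$ and pass to a subsequence such that $\langle\ell,w_j\rangle/t_j\to c$. Substitute

$$w=tc\,\ell+\big(\mathrm{Id}-(1-t)\ell\ell^{T}\big)\zeta. \tag{7}$$

The matrix in (7) has determinant $t$. The point $\zeta_j$ corresponding to $(t_j,w_j)$ has the component $\langle\ell,w_j\rangle/t_j-c$ along $\ell$, and the same component as $w_j$ in $\ell^\perp$. Thus $\zeta_j\to0$. Since (7) is affine in $\zeta$, the transformed functions form a convex $C^{m+1}$ system at $0$ that satisfies (5). A polynomial solution of (6) for this system, starting at $0$, yields one for the original system.

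Apply Lemma 3.2 to the new system, and repeat. If (A) occurs at some stage, we are done. Otherwise, after $pm$ substitutions, we have

$$w_j=b(t_j)+B(t_j)\zeta_j,\qquad \zeta_j\to0,$$

where $b$ and $B$ are polynomial, $b(0)=0$ and $\det B(t)=t^{pm}$.

The entries of $B(t)^{-1}$ are Laurent polynomials. Let $\nu$ be the largest order of their poles at $0$. From $\det B(t)^{-1}=t^{-pm}$ we get $\nu\ge m$. Some column $e(t)$ of the polynomial matrix $t^\nu B(t)^{-1}$ therefore satisfies

$$e(0)\ne0,\qquad B(t)e(t)=O(t^m).$$

For large $j$, put

$$\sigma_j=\frac{\langle\zeta_j,e(0)\rangle}{\langle e(t_j),e(0)\rangle},\qquad \zeta_j'=\zeta_j-\sigma_je(t_j).$$

Then $\sigma_j\to0$, $\zeta'_j\to0$, $\zeta_j'\in e(0)^\perp$ and

$$b(t_j)+B(t_j)\zeta_j'=w_j+o(t_j^m).$$

The $g_i$ are locally Lipschitz. Hence the functions $g_i(t,b(t)+B(t)\zeta')$, with $\zeta'\in e(0)^\perp$, form a convex $C^{m+1}$ system in $p-1$ unknowns that satisfies (5). The induction hypothesis completes the proof. $\square$

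**Theorem 3.2.** Let $(g_i)$ be a convex analytic system at $w_0$. Suppose that $g_i(t_j,w_j)\le0$ for all $i$, where $t_j\to0^+$ and $w_j\to w_0$. Then there is a curve $w(t)$, analytic at $t=0$, such that $w(0)=w_0$ and $g_i(t,w(t))\le0$ for all $i$ and all small $t\ge0$.

**Proof.** Apply the curve selection lemma to $\{(t,w)\mid t>0,\ g_i(t,w)\le0 \text{ for all } i\}$, and reparametrize the curve so that $t=\sigma^n$. Grouping the exponents modulo $n$, we obtain a solution

$$b_0(t)+\sum_{r=1}^{n-1}t^{r/n}b_r(t),$$

where the $b_r$ are analytic and $b_0(0)=w_0$. If $b_1,\dots,b_{n-1}$ all vanish, there is nothing more to prove.

The ring $\mathbb R\{t\}$ of convergent power series is a principal ideal domain. So the module generated by $b_1,\dots,b_{n-1}$ has a basis, which we take as the columns of a $p\times p'$ matrix $B(t)$. Write $b_r=B\zeta_r$. The $\zeta_r$ generate $\mathbb R\{t\}^{p'}$, and hence the vectors $\zeta_r(0)$ span $\mathbb R^{p'}$.

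The curve $\zeta(t)=\sum_{r=1}^{n-1}t^{r/n}\zeta_r(t)$ tends to $0$ and solves the convex analytic system

$$\tilde g_i(t,\zeta)=g_i(t,b_0(t)+B(t)\zeta)\le0.$$

For each $\ell\ne0$, the series $\langle\ell,\zeta(t)\rangle$ has a nonzero term with exponent less than $1$. Thus (B) fails.

Choose $m$ so large that every $\tilde g_i$ that is not identically zero has its index in $I$. Lemma 3.2 gives $u$ such that each $\tilde g_i(t,tu)$ is either identically zero or negative for small $t>0$. Take $w(t)=b_0(t)+tB(t)u$. $\square$

**Example 3.1.** Both theorems fail without convexity, as the system $w^2\le t\le w^2$ shows. They also fail for infinitely many inequalities, even linear ones. For $t>0$, the matrix

$$\begin{pmatrix}w&t\\ t&tw\end{pmatrix}$$

is positive semidefinite exactly when $w\ge\sqrt t$. If $w=O(t)$, its least eigenvalue is at most $-ct$ for some $c>0$ and all small $t>0$.

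## 4 Higher-Order Tangent Sets and Derivatives

We first recall the notions of Ref. 4, and then compute them from a presentation.

**Definition 4.1.** Let $\xi_0\in\Omega$ and $\xi(t)=\xi_0+t\xi_1+\dots+t^m\xi_m$. The vector $\xi_m$ belongs to the *$m^{th}$-order contingent set* $T^{(m)}_\Omega(\xi_0,\dots,\xi_{m-1})$ if

$$\liminf_{t\to0^+}t^{-m}d(\xi(t),\Omega)=0.$$

It belongs to the *$m^{th}$-order adjacent set* $T^{\flat(m)}_\Omega(\xi_0,\dots,\xi_{m-1})$ if the full limit is zero. In the latter case, we call $(\xi_1,\dots,\xi_m)$ an *$m$-jet* of $\Omega$ at $\xi_0$.

**Definition 4.2.** The *$m^{th}$-order adjacent derivative* $D^{\flat(m)}\Phi(x_0,y_0,u_1,v_1,\dots,u_{m-1},v_{m-1})$ of a set-valued map $\Phi$ is the map whose graph is the corresponding adjacent set of $\mathrm{Graph}(\Phi)$. The contingent derivative is defined in the same way. We write $D_S^{\flat(m)}F_A$ for $D^{\flat(m)}(F_A-S)$.

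**Lemma 4.1.** Consider a $C^{m+1}$ presentation. Let $\pi(t)$ be a polynomial of degree at most $m$ with $\pi(0)\in K$ and $\varphi_i(\pi(t))\le O(t^{m+1})$ for all $i$. Then there is a vector $d'$ such that $\pi(t)+t^{m+1}d'\in K$ for all small $t\ge0$.

**Proof.** Take $d$ from (P2) at $\pi(0)$, and put $d'=Md$ with $M>0$. Inactive constraints remain satisfied. If $\varphi_i$ is active and not affine, then

$$\varphi_i(\pi(t)+t^{m+1}d')=\varphi_i(\pi(t))+Mt^{m+1}\big(\langle\nabla\varphi_i(\pi(0)),d\rangle+o(1)\big),$$

which is negative for large $M$ and small $t>0$. If $\varphi_i$ is active and affine, then $\varphi_i(\pi(t))$ is a polynomial of degree at most $m$ bounded above by $Ct^{m+1}$. It is therefore nonpositive for small $t$, and adding $t^{m+1}d'$ does not increase it. $\square$

**Theorem 4.1.** Let $\Omega$ have a $C^{m+1}$ presentation, not necessarily convex. Let $\xi_0\in\Omega$ and $\xi(t)=\sum_{i=0}^mt^i\xi_i$. The following statements are equivalent.

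(i) $\xi_m\in T^{(m)}_\Omega(\xi_0,\dots,\xi_{m-1})$.

(ii) $\xi_m\in T^{\flat(m)}_\Omega(\xi_0,\dots,\xi_{m-1})$.

(iii) There is a polynomial $w(t)$ of degree at most $m$ such that $(\xi_0,w(0))\in K$ and $\varphi_i(\xi(t),w(t))\le O(t^{m+1})$ for all $i$.

(iv) There is $\xi_{m+1}$ such that $\xi(t)+t^{m+1}\xi_{m+1}\in\Omega$ for all small $t\ge0$.

**Proof.** Clearly (iv) implies (ii), and (ii) implies (i). By Lemma 4.1, (iii) implies (iv).

Assume (i). There are $t_j\to0^+$ and $(\xi^j,w_j)\in K$ with $\xi^j=\xi(t_j)+o(t_j^m)$. By (P1), we may assume that $w_j\to w_0$ with $(\xi_0,w_0)\in K$. The functions $\varphi_i(\xi(t),w)$ form a convex $C^{m+1}$ system at $w_0$, and they satisfy (5) by Lipschitz continuity. Theorem 3.1 gives (iii). $\square$

**Corollary 4.1.** If $\mathrm{Graph}(\Phi)$ has a $C^{m+1}$ presentation, then the $m^{th}$-order contingent and adjacent derivatives of $\Phi$ coincide for all directions. Moreover, every $m$-jet of the graph extends to an $(m+1)$-jet.

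**Remark 4.1.** Statement (iii) says that the first nonzero Taylor coefficient of order at most $m$ of each $\varphi_i(\xi(t),w(t))$, if there is one, is negative. Thus Theorem 4.1 is an exact chain rule in terms of ordinary derivatives of the data. Proposition 3.1 of Ref. 1 gives the equality of contingent and adjacent sets for all convex sets, but only for directions pointing to points of the set. The extension of jets is asserted in Remark 6.1 of Ref. 1 without smoothness. Example 5.2 below shows that it can fail in that generality.

For a convex presentation, different components can be prescribed to different orders.

**Theorem 4.2.** Let $\Omega$ have a convex $C^{m+1}$ presentation. Let $t_j\to0^+$, and let $\xi^j\in\Omega$ converge to $\xi_0$. Suppose that

$$L_k\xi^j=p_k(t_j)+o(t_j^{m_k})$$

for finitely many linear maps $L_k$, polynomials $p_k$ and integers $0\le m_k\le m$. Then there is a polynomial $\xi(t)$ with $\xi(0)=\xi_0$ such that $\xi(t)\in\Omega$ for small $t\ge0$ and

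$$L_k\xi(t)=p_k(t)+O(t^{m_k+1})\quad\text{for all }k.$$

**Proof.** By (P1), along a subsequence there are points $(\xi^j,w_j)\in K$ converging to a point of $K$. Regard $(\xi,w)$ as the unknown. Apply Theorem 3.1 to the functions $\varphi_i$ together with the components of

$$\pm\,t^{m-m_k}\big(L_k\xi-p_k(t)\big),$$

which are affine in the unknown. Correct the resulting polynomial by Lemma 4.1 and project it to $\mathbb R^N$. The correction is $O(t^{m+1})$, so the required expansions are preserved. $\square$

**Proposition 4.1.** Let $\mathrm{Graph}(\Phi)$ have a convex $C^{m+1}$ presentation. Then the range

$$R=\bigcup_{u\in X}D^{\flat(m)}\Phi(x_0,y_0,u_1,v_1,\dots,u_{m-1},v_{m-1})(u)$$

is closed and convex. If $R\ne\emptyset$ and $0\notin R$, there is a linear functional $\lambda$ such that $\lambda\le-1$ on $R$ and $\lambda(y-y_0)\le0$ for all $y\in\Phi(X)$.

**Proof.** Adjacent sets of a convex set are convex (Proposition 3.2 of Ref. 1). Hence so is $R$.

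Let $v^j\in R$ tend to $v$, and let $u^j$ be corresponding arguments. Choose $t_j\to0^+$ so fast that $t_j\|u^j\|\to0$ and some $(x_j,y_j)\in\mathrm{Graph}(\Phi)$ lies within $t_j^m/j$ of

$$(x_0,y_0)+\sum_{i=1}^{m-1}t_j^i(u_i,v_i)+t_j^m(u^j,v^j).$$

Then

$$x_j=x_0+\sum_{i=1}^{m-1}t_j^iu_i+o(t_j^{m-1}),\qquad y_j=y_0+\sum_{i=1}^{m-1}t_j^iv_i+t_j^mv+o(t_j^m).$$

Theorem 4.2 gives a polynomial arc in the graph with these expansions. Thus $v\in R$, and $R$ is closed.

If $R\neq\emptyset$ and $0\notin R$, strong separation gives $\lambda\le-1$ on $R$. Let $\xi(t)$ be an arc in the graph that realizes some $v\in R$. Let $y\in\Phi(x)$ and $\sigma>0$. For small $t$, the arc $(1-\sigma t^m)\xi(t)+\sigma t^m(x,y)$ lies in the graph, and it shows that $v+\sigma(y-y_0)\in R$. Letting $\sigma\to\infty$, we obtain $\lambda(y-y_0)\le0$. $\square$

We close this section with the scalar case. The next theorem assumes neither uniqueness of solutions or multipliers nor a second-order condition.

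**Theorem 4.3.** Let $f,c_1,\dots,c_q$ be real $C^{m+1}$ functions of $(t,w)\in\mathbb R\times\mathbb R^p$, concave in $w$. Suppose that the sets $W(t)=\{w\mid c_i(t,w)\ge0\text{ for all }i\}$ are uniformly bounded for small $t\ge 0$, and that some $\bar w$ satisfies $c_i(0,\bar w)>0$ for all $i$. Put

$$V(t)=\max_{w\in W(t)}f(t,w),\qquad a_0=V(0).$$

For $r=1,\dots,m$, as long as $a_0,\dots,a_{r-1}$ are finite, the limit

$$a_r=\lim_{t\to0^+}\frac{V(t)-a_0-\dots-a_{r-1}t^{r-1}}{t^r} \tag{8}$$

exists in $(-\infty,+\infty]$. If $a_r$ is finite, there are a polynomial $w(t)$ and a constant $C$ such that, for small $t\ge0$,

$$w(t)\in W(t),\qquad f(t,w(t))\ge a_0+\dots+a_rt^r-Ct^{r+1}. \tag{9}$$

**Proof.** Suppose that a polynomial $w(t)$ satisfies $-c_i(t,w(t))\le O(t^{r+1})$ for all $i$. By concavity, $w(t)+Mt^{r+1}(\bar w-w(t))$ lies in $W(t)$ for large $M$ and small $t$. This correction changes $f$ by $O(t^{r+1})$. Applied to a constant maximizer for $t=0$, it gives (9) with $r=0$.

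Assume (9) for $r-1$. Then the quotient in (8) is bounded below. Let $b$ be a real number not exceeding its upper limit. There are $t_j\to0^+$ and a convergent sequence of maximizers $w_j\in W(t_j)$ such that

$$a_0+\dots+a_{r-1}t_j^{r-1}+bt_j^r-f(t_j,w_j)\le o(t_j^r).$$

Apply Theorem 3.1, at order $r$, to this inequality and the constraints. After the correction, we obtain (9) with $b$ in place of $a_r$. Hence the lower limit of the quotient is at least $b$, and the limit exists. If it is finite, the choice $b=a_r$ gives (9). $\square$

**Example 4.1.** Following Kiselman (Ref. 18), take $f=-w^4/4-(t-w)^6/6$ and $c_1=1-w^2$. The maximizer is asymptotic to $t^{5/3}$, and

$$V(t)=-\tfrac16t^6+\tfrac34t^{20/3}+o(t^{20/3}).$$

Thus $a_6=-1/6$ and $a_7=+\infty$. Polynomial arcs detect both values, since $w=Mt^2$ gives $f=-t^6/6+Mt^7+O(t^8)$. By Theorem 4.3, the positive sign of the first fractional term is forced.

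## 5 Optimality Conditions for Problem (1)

In this section, we fix $(x_0,y_0)\in\mathrm{Graph}(F_A-S)$ and use the following growth property (compare Refs. 7-8).

**Definition 5.1.** Let $\gamma\ge1$ be real. The pair $(x_0,y_0)$ is *strict of order $\gamma$* if there is $c>0$ such that

$$d(y_0,F(x)-S)\ge c\|x-x_0\|^\gamma\quad\text{for all }x\in A\text{ near }x_0.$$

When the graph is convex, strictness implies that $x_0$ is the only point $x\in A$ with $y_0\in F(x)-S$. If $y_0$ is also a maximal point of $F(x_0)$, then $x_0$ is a maximal solution of (1) at $y_0$.

**Theorem 5.1.** Let $\mathrm{Graph}(F_A-S)$ have a convex $C^{m+1}$ presentation. The following statements are equivalent.

(a) $(x_0,y_0)$ is strict of order $m$.

(b) $(x_0,y_0)$ is strict of some order $\gamma<m+1$.

(c) Whenever $(u_i,v_i)\in X\times S$ for $i=1,\dots,m$ and $u_1\ne0$,

$$v_m\notin D_S^{\flat(m)}F_A(x_0,y_0,u_1,v_1,\dots,u_{m-1},v_{m-1})(u_m).$$

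For $m\ge2$, they are also equivalent to the following statement.

(d) Whenever $(u_i,v_i)\in X\times S$ for $i<m$, $u_1\ne0$, and the derivative in (c) has a nonempty range $R$, there is $\lambda\in S^+$ such that $\lambda\le\lambda(y_0)$ on $F(A)$ and $\lambda\le-1$ on $R$.

**Proof.** It is clear that (a) implies (b).

Suppose that (c) fails. By Theorem 4.1(iv), there are a vector $v$ and a polynomial $x(t)=x_0+tu_1+\cdots$ such that, for small $t\ge0$, we have $x(t)\in A$ and

$$y_0+tv_1+\dots+t^mv_m+t^{m+1}v\in F(x(t))-S.$$

Since $v_1,\dots,v_m\in S$, it follows that $d(y_0,F(x(t))-S)=O(t^{m+1})$. As $u_1\neq0$, (b) fails. Thus (b) implies (c).

Suppose that (a) fails. There are $x_j\to x_0$ in $A\setminus\{x_0\}$ and $y_j\in F(x_j)-S$ such that $y_j=y_0+o(t_j^m)$, where $t_j=\|x_j-x_0\|$. Along a subsequence, $x_j=x_0+t_ju_1+o(t_j)$ with $\|u_1\|=1$. Apply Theorem 4.2, prescribing $x$ to order $1$ and $y$ to order $m$. We obtain a polynomial arc in the graph with

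$$x(t)=x_0+tu_1+O(t^2),\qquad y(t)=y_0+O(t^{m+1}).$$

Its coefficients violate (c), with $v_1=\dots=v_m=0$. Thus (c) implies (a).

Let $m\ge2$. Under (c), we have $0\notin R$. Proposition 4.1 gives $\lambda\le-1$ on $R$ and $\lambda\le\lambda(y_0)$ on $F(A)-S$. The latter inequality forces $\lambda\in S^+$, so (d) holds. Conversely, (d) gives $R\cap S=\emptyset$, which is (c). $\square$

**Corollary 5.1.** Let $\mathrm{Graph}(F_A-S)$ have a convex $C^\infty$ presentation. The set of orders of strictness of $(x_0,y_0)$ is either empty or equal to $[m,\infty)$, where $m$ is the least integer for which (c) holds.

**Proof.** If $\gamma$ is an order of strictness, so is every larger number. By Theorem 5.1, so is the integer part of $\gamma$. $\square$

The next two examples show the role of the assumptions. The first is of a classical type.

**Example 5.1.** Let $A=\mathbb R^2$, $S=\mathbb R_+$, $(x_0,y_0)=(0,0)$ and

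$$F(x)=\{-(x_2^2-x_1^3)^2+x_1^8\}.$$

The graph of $F-S$ has an analytic presentation, but it is not convex. Along a polynomial arc with $u_1\ne0$, the leading term of $F$ is negative and has degree $4$ or $6$. So (c) holds with $m=6$. Nevertheless, $F$ is positive at $(t^2,t^3)$ for $t\neq0$, and the origin is not even a local weak maximal solution.

**Example 5.2.** Keep $S$ and $(x_0,y_0)$, and let

$$A=\{x\in\mathbb R^2\mid x_2\ge|x_1|^{3/2}\},\qquad F(x)=\{-x_2^4\}.$$

This problem is concave. A jet violating (c) with $m=4$ would have $u_1=(a,0)$ with $a\ne0$. This direction is tangent to $A$, but the second-order contingent set of $A$ in it is empty. Hence (c) holds with $m=4$. On the boundary of $A$, however, the objective equals $-x_1^6$. Thus the origin is not strict of any order below $6$.

## 6 Optimality Conditions for Problem (2)

Let $x_0$ be feasible for (2), and let $y_0\in F(x_0)$. Put

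$$H(x)=(F_E-S)(x)\times(G_E-D)(x),$$

$$\rho(x,s)=d(y_0+s,F(x)-S)+d(0,G(x)-D),\qquad x\in E,\ s\in S.$$

Then $(x_0,y_0,0)\in\mathrm{Graph}(H)$. An $m$-jet $(u_i,v_i,z_i)_{i=1}^m$ of the graph at this point is called *critical* if $v_i\in S$ and $z_i\in D$ for all $i$.

A *Fritz John multiplier* is a nonzero pair $(\lambda,\mu)\in S^+\times D^+$ such that

$$\lambda(y-y_0)+\mu(z)\le0\quad\text{for all }x\in E,\ y\in F(x),\ z\in G(x).$$

It automatically satisfies $\mu(z_0)=0$ for every $z_0\in G(x_0)\cap D$.

Let $m\ge2$ and $(u_i,v_i,z_i)\in X\times S\times D$ for $i<m$. Let $R$ be the range of

$$D^{\flat(m)}H(x_0,y_0,0,u_1,v_1,z_1,\dots,u_{m-1},v_{m-1},z_{m-1}).$$

We say that the *strict Fritz John condition of order $m$* holds for these directions if $R$ is empty or some Fritz John multiplier satisfies

$$\lambda(y)+\mu(z)\le-1\quad\text{for all }(y,z)\in R. \tag{10}$$

This is a strict form of the inequality in Theorem 6.1 of Ref. 1.

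**Proposition 6.1.** If $\mathrm{Graph}(F_E-S)$ and $\mathrm{Graph}(G_E-D)$ have convex $C^r$ (or analytic) presentations, then so does $\mathrm{Graph}(H)$.

**Proof.** Join the two systems, keeping their auxiliary variables separate. Property (P1) is immediate. Both graphs project onto $E$, which is therefore convex. Fix $\bar x$ in the relative interior of $E$.

Suppose that a Slater point of one of the systems lies over $x'\in E$. Write $\bar x=\theta x'+(1-\theta)x''$ with $x''\in E$ and $0<\theta\le1$. The same combination of the Slater point and any solution over $x''$ is a Slater point over $\bar x$. Both systems thus have Slater points over $\bar x$, and (P2) follows from Remark 2.1. $\square$

These Slater points belong only to the descriptions of $F$ and $G$. We never assume that $G(x)$ meets $\mathrm{int}\,D$.

**Theorem 6.1.** Let $\mathrm{Graph}(F_E-S)$ and $\mathrm{Graph}(G_E-D)$ have convex $C^{m+1}$ presentations. The following statements are equivalent.

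(a) There is $c>0$ such that $\rho(x,0)\ge c\|x-x_0\|^m$ for all $x\in E$ near $x_0$.

(b) The same holds with some exponent $\gamma\in[1,m+1)$ in place of $m$.

(c) Every critical $m$-jet has $u_1=0$.

For $m\ge2$, they hold if and only if the strict Fritz John condition of order $m$ holds for all directions with $u_1\ne0$.

**Proof.** By Proposition 6.1, Theorem 5.1 applies to the map $F\times G$ on $E$, with the cone $S\times D$ and the value $(y_0,0)$. The distance from $(y_0,0)$ to $H(x)$ lies between $\rho(x,0)/\sqrt2$ and $\rho(x,0)$. $\square$

The next theorem measures improvements of the value, so it does not require the solution to be unique.

**Theorem 6.2.** Under the assumptions of Theorem 6.1, let $S$ be polyhedral. The following statements are equivalent.

(a) There is $c>0$ such that $\rho(x,s)\ge c\|s\|^m$ for all $x\in E$ near $x_0$ and all small $s\in S$.

(b) The same holds with some exponent $\gamma\in[1,m+1)$ in place of $m$.

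(c) Every critical $m$-jet has $v_1=0$.

For $m\ge2$, they hold if and only if the strict Fritz John condition of order $m$ holds for all directions with $v_1\ne0$.

**Proof.** Clearly (a) implies (b). Consider a critical $m$-jet. By Proposition 6.1 and Theorem 4.1(iv), it is realized by a polynomial arc in $\mathrm{Graph}(H)$, with first component $x(t)$. The values of $H$ are stable under subtraction of elements of $S\times D$. Hence

$$\rho(x(t),ts)=O(t^{m+1})\quad\text{whenever } s\in S \text{ and } v_1-s\in S. \tag{11}$$

Taking $s=v_1$, we see that (b) implies (c).

Suppose that (a) fails. There are $x_j\to x_0$ in $E$ and $s_j\to0$ in $S\setminus\{0\}$ with $\rho(x_j,s_j)=o(t_j^m)$, where $t_j=\|s_j\|$. Along a subsequence, $s_j/t_j\to2v_1$ for some $v_1\in S\setminus\{0\}$.

Let $\lambda$ be one of finitely many generators of $S^+$. If $\lambda(v_1)=0$, then $\lambda(s_j-t_jv_1)=\lambda(s_j)\ge0$. If $\lambda(v_1)>0$, then $\lambda(s_j-t_jv_1)>0$ for large $j$. Thus $s_j-t_jv_1\in S$ for large $j$, and $\mathrm{Graph}(H)$ contains points of the form

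$$\big(x_j,\ y_0+t_jv_1+o(t_j^m),\ o(t_j^m)\big).$$

Theorem 4.2 gives a polynomial arc in the graph, starting at $(x_0,y_0,0)$, with $y(t)=y_0+tv_1+O(t^{m+1})$ and $z(t)=O(t^{m+1})$. Its $m$-jet is critical and violates (c).

Finally, for $m\ge2$, statement (c) says that $R\cap(S\times D)=\emptyset$ for all directions with $v_1\ne0$. If $R\neq\emptyset$, Proposition 4.1 then gives a pair $(\lambda,\mu)$ satisfying (10) that supports $H(X)$ at $(y_0,0)$. This pair is a Fritz John multiplier. Conversely, (10) excludes points of $S\times D$ from $R$. $\square$

For analytic data, the Łojasiewicz inequality shows that these tests also characterize maximality itself.

**Theorem 6.3.** Let $\mathrm{Graph}(F_E-S)$ and $\mathrm{Graph}(G_E-D)$ have convex analytic presentations, and let $S$ be polyhedral.

(i) The point $x_0$ is a maximal solution of (2) at $y_0$ if and only if the conditions of Theorem 6.2 hold for some $m$.

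(ii) It is a weak maximal solution at $y_0$ if and only if, for some $m$, no critical $m$-jet has $v_1\in\mathrm{int}\,S$.

**Proof.** Suppose that $x$ is feasible and $y_0+v\in F(x)$ with $v\in S$. The segment $(x_0+t(x-x_0),\,y_0+tv,\,0)$, $0\le t\le1$, lies in $\mathrm{Graph}(H)$. It gives critical jets of every order with $v_1=v$. This proves sufficiency in both cases.

For necessity, put $S_0=S$ in case (i). In case (ii), put $S_0=\mathbb R_+e$ with $e\in\mathrm{int}\,S$. By (P1), the set

$$\{(x,y,z,s)\mid (y,z)\in H(x),\ s\in S_0,\ \|x-x_0\|\le1,\ \|y-y_0\|\le2,\ \|z\|\le1,\ \|s\|\le1\}$$

is compact and subanalytic. If $\|y-y_0-s\|+\|z\|=0$ at one of its points, then $x$ is feasible and $y_0+s\in F(x)-S$. The assumed (weak) maximality then gives $s=0$.

The Łojasiewicz inequality now yields $c\in(0,1]$ and $\gamma\ge1$ such that $\|y-y_0-s\|+\|z\|\ge c\|s\|^\gamma$ on this set. When $\rho(x,s)<1$, the nearest points defining $\rho(x,s)$ satisfy the stated bounds on $y$ and $z$. Therefore

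$$\rho(x,s)\ge c\|s\|^\gamma\quad\text{for }x\in E,\ s\in S_0,\ \|x-x_0\|\le1,\ \|s\|\le1.$$

Take $m\ge\gamma$. In case (i), statement (b) of Theorem 6.2 holds. In case (ii), a critical $m$-jet with $v_1\in\mathrm{int}\,S$ would satisfy (11) with $s=\varepsilon e$ for small $\varepsilon>0$. This contradicts the last inequality. $\square$

**Remark 6.1.** Consider the maximization of a concave $C^\infty$ function $f$ on $X$ subject to $g(x)\in\mathbb R^l_+$, where the components of $g$ are concave and $C^\infty$. For $\gamma\geq1$, the inequality in Theorem 6.2 with exponent $\gamma$ holds exactly when

$$f(x)-C\,d(g(x),\mathbb R^l_+)^{1/\gamma}$$

has a local maximum at $x_0$ for some $C>0$. For one direction, take $s=\max\{f(x)-y_0,0\}$. For the other, use $s\le\rho(x,s)+C\rho(x,s)^{1/\gamma}$. Consequently, the exponents in $(0,1]$ that give a locally exact lower-order penalty (see Ref. 25) form either the empty set or an interval $(0,1/m]$ with $m$ an integer.

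**Example 6.1.** Let $E=\mathbb R^2$, $S=\mathbb R_+$, $D=\mathbb R^2_+$ and

$$F(x)=\{x_1\},\qquad G(x)=\{(x_2-x_1^a,\,-x_2^b)\},$$

where $a$ and $b$ are positive even integers. The origin is the only feasible point. Up to a positive factor, its only Fritz John multiplier is $\lambda=0$, $\mu=(0,1)$.

For $m<ab$, the arc $x(t)=(t,t^a)$ gives a critical $m$-jet with $v_1=1$. Now let $m=ab$, and consider a critical $m$-jet with $v_1>0$. Along it, $x_1(t)\ge v_1t+o(t)$. The first constraint gives $x_2(t)\ge v_1^at^a+o(t^a)$, and so

$$-x_2(t)^b\le-v_1^{ab}t^{ab}+o(t^{ab}).$$

This is incompatible with $z_1,\dots,z_m\in D$. Thus the conditions of Theorem 6.2 first hold at order $ab$. They certify maximality even though every multiplier of the objective is zero.
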